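# A DISTRIBUTION-FREE SQUARE-ROOT LAW FOR SHADOW PRICES OF STOCHASTIC LINEAR PROGRAMS WITH COMPLETE RECOURSE AND RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An export plan that follows the shadow prices of a sampled dispatch problem is only as good as those prices. We determine their accuracy for two-stage stochastic linear programs with a bounded first stage, fixed complete recourse, and randomness confined to an integrable right-hand side. With $n$ independent scenarios, the sampled and true sets of prices are $O_p(n^{-1/2})$ apart, uniformly over export levels and distributions. No uniqueness, nondegeneracy, curvature or density is required, and the sampled dispatch need not converge. An explicit condition number gives the large-sample minimax constant, up to a factor polynomial in the problem size. Consequently, order $\varepsilon^{-2}$ scenarios are sufficient, and in the worst case necessary, to find an $\varepsilon$-stationary export plan under smooth non-convex revenue. The rate extends to stagewise-independent multistage programs. We also show that the constant can be superexponential even for transportation networks, and that the law requires a polyhedral dual set.

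## 1 INTRODUCTION

Consider a hydroelectric authority that schedules its dams before it observes demand and run-of-river production, and that also trades with its neighbors. The least expected cost $c(e)$ of supporting an export plan $e$ is the value of a two-stage stochastic linear program. Its subgradients are the shadow prices of exported power, and a plan is first-order optimal when these prices match marginal revenue. In practice they are computed from a sample average approximation (SAA) $c_n$ with $n$ scenarios.

Wollega, Ghosh, and Squillante (2016) built a bi-level stochastic approximation method on these sampled prices and asked how large their error is. Their preliminary analysis gives $O_p(n^{-1/2})$ by arguing that the sampled dispatch converges at this rate and that the price depends regularly on the dispatch. Both steps need further hypotheses. For example, take
$$\min_{|x|\le2}\ x/2+\mathbb E(\omega+e-x)_+,\qquad |e|<1,$$
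with $\omega=\pm1$ equally likely. The sampled solution jumps between $e-1$ and $e+1$ forever. Nevertheless, the sampled price is exactly $1/2$. We show that accurate prices without accurate decisions are a general feature of linear programs with random right-hand sides.

Existing square-root rates for solutions and multipliers rely on regularity at the optimum. This is true of the asymptotic theory of King and Rockafellar (1993) and of the dual convergence theorem of Li and Ye (2022). Römisch and Schultz (1996) control subgradients of the expected recourse function by Kolmogorov-type distances, an idea we also use, and then pass to solutions through strong convexity. Terça and Wozabal (2021) develop envelope theorems for computing sensitivities in multistage programs.

Without such regularity, the usual route converts an $n^{-1/2}$ error in values into an $n^{-1/4}$ error in the graph of the subdifferential (Davis and Drusvyatskiy 2022). Uniform convergence of subdifferentials can fail altogether for convex integrands (Tian and Royset 2025). Positive results for structured integrands are given by Ruan (2024) and Chen et al. (2026), and Areces, Duchi, and Sommers (2026) study stationarity for stochastic convex problems. These works concern subgradients of an average. The function $c_n$ is a *minimum* of averages, whose minimizer may be far from the true one.

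Our approach uses the fact that the curvature of the expected recourse cost lies in finitely many directions. The distribution affects only their weights. Minimizing out the dispatch therefore acts on gradient errors as a weighted least-squares projection, and such projections are bounded uniformly in the weights. That last fact is classical (Dikin 1974; Stewart 1989; Todd 1990; Ben-Tal and Teboulle 1990). Related deterministic results include the sensitivity and proximity theorems of Granot and Veinott (1985) and Hochbaum and Shanthikumar (1990), and the scenario-independent building blocks of Hemmecke and Schultz (2003). We are not aware of an earlier distribution-free square-root bound for the shadow prices themselves.

Under a bounded first stage, fixed complete recourse and integrable random right-hand sides, we prove the following.

- The whole set of shadow prices is estimated at rate $n^{-1/2}$, simultaneously at all export levels, with a constant independent of the distribution (Theorem 1). This is an analogue for prices of the inequality of Dvoretzky, Kiefer, and Wolfowitz (1956).
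- One sample of size $O(\varepsilon^{-2})$ suffices for an entire run of a bi-level method, even when $c$ is not differentiable (Theorem 2).
- The same rate holds for the marginal water values of stagewise-independent multistage programs with a fixed horizon (Theorem 3).
- For every choice of constraint matrices and recourse costs, an explicit condition number $\kappa$ is the correct worst-case constant for large $n$, up to a polynomial factor (Theorem 4).
- A transportation network with $m$ dams can require $m^{(1-o(1))m}$ scenarios to price exports within $1/(4m)$, and this exponent is sharp (Theorem 5).
- For every non-polyhedral compact convex dual set, the law fails for some coupling of the two stages (Theorem 6).

Section 2 states the model and Section 3 the algorithm. Section 4 proves the upper bounds, and Section 5 constructs the worst-case instances.

## 2 PROBLEM FORMULATION

Let $x\in\mathbb R^m$ be the dispatch and $e\in\mathbb R^K$ the export plan. Write $z=(x,e)$ and $d=m+K$. Given a differentiable revenue $r$ and a nonempty compact convex set $E$, the authority solves
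$$\max_{e\in E}\ p(e)=r(e)-c(e).\tag{OUTER}$$
The cost is defined for all $e\in\mathbb R^K$ by
$$c(e)=\min_{x\in X}\ f^\top x+h(x,e),\qquad h(z)=\mathbb E\,Q(\omega+Mz),\tag{INNER-I}$$
$$Q(u)=\min\{q^\top y:\ Wy=u,\ y\ge0\}.\tag{INNER-II}$$
The vector $\omega$ collects demands and available capacities, some of which may be deterministic. We make three assumptions.

- **(A1)** The set $X=\{x:Ax\le b\}$ is nonempty and bounded.
- **(A2)** The dual set $\Pi=\{\lambda:W^\top\lambda\le q\}$ is nonempty and bounded. Thus recourse is complete and $Q(u)=\max_{\lambda\in\Pi}\lambda^\top u$.
- **(A3)** Only $\omega$ is random, and $\mathbb E|\omega|<\infty$.

Assumption (A2) holds when imbalances can be shed or spilled at a finite, nonnegative price. Some such assumption is needed. Suppose that $x\in[0,2]$ has unit cost, that $x\ge e+\omega$ is a hard constraint, and that $\omega$ is uniform on $[-1,0]$. Near zero, $c(e)=e_+$ and $c_n(e)=(e+\max_i\omega_i)_+$, so the prices differ by one on an interval.

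Given i.i.d. scenarios $\omega_1,\dots,\omega_n$, put $h_n(z)=n^{-1}\sum_iQ(\omega_i+Mz)$. Define $c_n$ and $p_n$ by replacing $h$ with $h_n$.

### 2.1 Formulation Details

Norms are Euclidean, $N_X$ denotes the normal cone, and $\operatorname{Lip}$ denotes the least Lipschitz constant. We use two standard facts from convex analysis. First, $x\in X$ is optimal in (INNER-I) exactly when the set on the right below is nonempty, and in that case
$$\partial c(e)=\{\pi:\ (0,\pi)\in(f,0)+\partial h(x,e)+N_X(x)\times\{0\}\}.\tag{1}$$
Second, directional derivatives are the support functions of subdifferentials. The Hausdorff distance $d_H$ therefore satisfies
$$d_H\big(\partial c_n(e),\partial c(e)\big)=\max_{|v|=1}|c_n'(e;v)-c'(e;v)|\le\operatorname{Lip}(c_n-c).\tag{2}$$

Let $N$ be the number of vertices of $\Pi$, so $\log_2N$ is at most the number of columns of $W$. Put $D=M^\top\Pi\subset\mathbb R^d$. Let $\mathcal A\subset\mathbb R^d$ consist of

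- the vector $M^\top(\lambda-\lambda')$ for each edge $[\lambda,\lambda']$ of $\Pi$, and
- the vector $(A_j,0)$ for each row $A_j$ of $A$.

A *basis* is a matrix $B$ with $m$ columns from $\mathcal A$ whose upper $m\times m$ block $B_x$ is invertible. Its lower block is $B_e$. Bases exist because (A1) forces $A$ to have rank $m$. For $g=(g_x,g_e)$, define
$$P_Bg=g_e-B_eB_x^{-1}g_x,\qquad \kappa=\max_B\ \operatorname{diam}(P_BD).\tag{3}$$
The condition number $\kappa$ depends only on $(A,W,q,M)$. It does not depend on $f$, $b$, $e$ or the distribution.

## 3 BI-LEVEL APPROXIMATION WITH ONE SAMPLE

We measure first-order optimality by
$$R(e)=\operatorname{dist}\big(\nabla r(e),\ \partial c(e)+N_E(e)\big),$$
and call $e$ *$\varepsilon$-stationary* if $R(e)\le\varepsilon$. This tests the true prices at $e$ itself, without smoothing or moving to a nearby point. Define $R_n$ in the same way from $c_n$.

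Algorithm 1 is the proximal gradient method (Fukushima and Mine 1981) applied to $p_n$. In the interior of $E$ its update is
$$e^{i+1}=e^i+\big(\nabla r(e^i)-\pi^{i+1}\big)/L,\qquad \pi^{i+1}\in\partial c_n(e^{i+1}).$$
This is an implicit version of the price-following step of Wollega, Ghosh, and Squillante (2016). Their method draws a larger sample at every step, whereas a uniform price bound allows a single sample to be kept.

> **Algorithm 1** Bi-level Approximation with One Sample
>
> **Given:** a sample size $n$, an iteration count $I$, a Lipschitz constant $L>0$ for $\nabla r$, and $e^0\in E$.
>
> **Initialization:** draw $\omega_1,\dots,\omega_n$.
>
> **Iteration:** for $i=0,\dots,I-1$, solve
> $$e^{i+1}=\arg\min_{e\in E}\ c_n(e)-\nabla r(e^i)^\top e+\tfrac L2|e-e^i|^2 .$$
> **Return** an iterate $e^{i+1}$ for which $|e^{i+1}-e^i|$ is smallest.

## 4 CONVERGENCE ANALYSIS

We first prove a deterministic stability property of the inner minimization and then bound the sampling error.

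### 4.1 Stability of the Inner Problem

In this subsection $\mathcal A$ may be any finite set of vectors. Define the closed convex cone
$$\mathcal K(\mathcal A)=\Big\{\sum_{a\in\mathcal A}w_a\,aa^\top:\ w_a\ge0\Big\}.$$
Let $\mathcal C(\mathcal A)$ be the set of locally uniform limits of $C^2$ functions whose Hessians lie everywhere in $\mathcal K(\mathcal A)$. Its members are convex. It contains the affine functions and is closed under translations, nonnegative linear combinations and locally uniform limits. By the chain rule, $\varphi\in\mathcal C(\mathcal A)$ implies $\varphi(u+M\,\cdot)\in\mathcal C(M^\top\mathcal A)$.

**Lemma 4.1.** *Let $\rho$ be a smooth, compactly supported probability density. If $\varphi\in\mathcal C(\mathcal A)$, then $\nabla^2(\varphi*\rho)\in\mathcal K(\mathcal A)$ everywhere. For the set $\mathcal A$ of Section 2.1, both $h$ and $h_n$ are Lipschitz and belong to $\mathcal C(\mathcal A)$.*

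*Proof.* Take $\varphi_k\to\varphi$ as in the definition. The matrices $(\nabla^2\varphi_k)*\rho=\varphi_k*\nabla^2\rho$ lie in the cone and converge to $\nabla^2(\varphi*\rho)$. This proves the first claim.

On the interior of the normal cone of a vertex $\lambda$ of $\Pi$, we have $\nabla Q=\lambda$. Two such cones share a facet $F_{\lambda\lambda'}$ exactly when $[\lambda,\lambda']$ is an edge, and this facet is orthogonal to $\lambda-\lambda'$. Integration by parts gives
$$\nabla^2(Q*\rho)(u)=\sum_{\text{edges}}\frac{(\lambda-\lambda')(\lambda-\lambda')^\top}{|\lambda-\lambda'|}\int_{F_{\lambda\lambda'}}\rho(u-y)\,dy .$$
Shrinking the support of $\rho$ and applying the chain rule shows that $Q(\omega+M\,\cdot)\in\mathcal C(\mathcal A)$ for every $\omega$. The function $h_n$ is a finite average of these. Since $Q$ is Lipschitz and $\mathbb E|\omega|<\infty$, the function $h$ is a uniform limit of finite weighted averages of them. ∎

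The first part of the next lemma is the classical weighted least-squares formula cited in the introduction. We include its proof.

**Lemma 4.2.** *Let $H\in\mathcal K(\mathcal A)$ have an invertible block $H_{xx}$. Then $H_{ex}H_{xx}^{-1}$ is a convex combination of the matrices $B_eB_x^{-1}$. Moreover,*
$$H_{ee}-H_{ex}H_{xx}^{-1}H_{xe}\in\mathcal K(\mathcal A'),\qquad \mathcal A'=\{P_Ba:\ a\in\mathcal A,\ B\text{ a basis}\}.$$

*Proof.* Write $H=U\Lambda U^\top$, where the columns of $U$ are the elements of $\mathcal A$ and $\Lambda=\operatorname{diag}(w_a)$. For a set $S$ of columns, put $w_S=\prod_{a\in S}w_a$. By the Cauchy–Binet formula, the numbers $\alpha_B=w_B\det(B_x)^2/\det H_{xx}$ sum to one.

Fix $v\in\mathbb R^K$. Let $U_x^{(i)}$ be $U_x$ with row $i$ replaced by $v^\top U_e$, and define $B_x^{(i)}$ likewise. Cramer's rule and Cauchy–Binet give
$$(v^\top H_{ex}H_{xx}^{-1})_i=\frac{\det(U_x^{(i)}\Lambda U_x^\top)}{\det H_{xx}}=\sum_B\alpha_B\frac{\det B_x^{(i)}}{\det B_x}=\sum_B\alpha_B\,(v^\top B_eB_x^{-1})_i .$$
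This proves the first claim. The Schur determinant formula and Cauchy–Binet also give
$$v^\top(H_{ee}-H_{ex}H_{xx}^{-1}H_{xe})v=\frac1{\det H_{xx}}\sum_{|S|=m+1}w_S\left[\det\begin{pmatrix}S_x\\ v^\top S_e\end{pmatrix}\right]^2 .$$
A term vanishes unless $S$ contains a basis. If it does, write $S=B\cup\{a\}$, with the choice made independently of $v$. The squared determinant is then $\det(B_x)^2(v^\top P_Ba)^2$, which proves the second claim. ∎

Define the seminorm
$$\|\varphi\|_{\mathcal A}=\sup\Big\{\frac{|\varphi(z+tP_B^\top v)-\varphi(z)|}{t}:\ z\in\mathbb R^d,\ t>0,\ |v|=1,\ B\text{ a basis}\Big\}.$$
Minimization never increases a uniform error in function values. The next lemma gives a corresponding statement for slopes within $\mathcal C(\mathcal A)$.

**Lemma 4.3.** *Let $X$ satisfy (A1), and let $\mathcal A$ contain every $(A_j,0)$. Let $\varphi_0,\varphi_1\in\mathcal C(\mathcal A)$ be Lipschitz, and put $\bar\varphi_i(e)=\min_{x\in X}\varphi_i(x,e)$. Then $\bar\varphi_0,\bar\varphi_1\in\mathcal C(\mathcal A')$ and*
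$$\operatorname{Lip}(\bar\varphi_1-\bar\varphi_0)\le\|\varphi_1-\varphi_0\|_{\mathcal A}.$$

*Proof.* Convolve both functions with the same smooth density supported near zero. The results converge uniformly to the original functions as the support shrinks, and convolution does not increase the seminorm. By Lemma 4.1, we may therefore assume that both functions are smooth, with Hessians in $\mathcal K(\mathcal A)$.

Put $\Delta=\varphi_1-\varphi_0$. For $\mu>0$ and $s\in[0,1]$, define
$$\psi_\mu(x)=\mu\sum_j\exp\big((A_j^\top x-b_j)/\mu\big),\qquad \Phi_s=\varphi_0+s\Delta+\psi_\mu,\qquad \bar\Phi_s(e)=\min_{x\in\mathbb R^m}\Phi_s(x,e).$$
On $X$ we have $0\le\psi_\mu\le O(\mu)$. Everywhere, Hoffman's error bound gives
$$\psi_\mu(x)\ge\frac1{2\mu}\sum_j(A_j^\top x-b_j)_+^2\ge\frac{a_0}{\mu}\operatorname{dist}(x,X)^2$$
for some $a_0>0$. Since the $\varphi_i$ are Lipschitz, the minimum is attained, and $\bar\Phi_i\to\bar\varphi_i$ uniformly as $\mu\downarrow0$ for $i=0,1$.

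The Hessian $H$ of $\Phi_s$ lies in $\mathcal K(\mathcal A)$. Its block $H_{xx}$ is positive definite because $A$ has rank $m$. Hence the minimizer $x(s,e)$ is unique, and it is smooth by the implicit function theorem. Differentiating $\nabla_x\Phi_s=0$ gives $\partial_sx=-H_{xx}^{-1}\nabla_x\Delta$. Since $\nabla\bar\Phi_s=\nabla_e\Phi_s$, Lemma 4.2 yields
$$\partial_s\nabla\bar\Phi_s(e)=\nabla_e\Delta-H_{ex}H_{xx}^{-1}\nabla_x\Delta=\sum_B\alpha_B\,P_B\nabla\Delta ,\tag{4}$$
with all terms evaluated at $(x(s,e),e)$.

Each vector $P_B\nabla\Delta$ has norm at most $\|\Delta\|_{\mathcal A}$. Integrating (4) over $s$ gives $|\nabla\bar\Phi_1-\nabla\bar\Phi_0|\le\|\Delta\|_{\mathcal A}$ everywhere. Also, $\nabla^2\bar\Phi_s=H_{ee}-H_{ex}H_{xx}^{-1}H_{xe}\in\mathcal K(\mathcal A')$. Letting $\mu\downarrow0$ proves both claims. ∎

The velocity $\partial_sx$ of the dispatch can be arbitrarily large in this proof. Equation (4) bounds the velocity of the price regardless.

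### 4.2 Estimating the Gradient of $c$

We use two results from empirical process theory (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal F$ be a pointwise separable class of $[0,1]$-valued functions. Let $\mathcal N(\gamma)$ be the supremum, over finitely supported probability measures, of its $L^2$ covering number at radius $\gamma$. Then
$$\mathbb E\sup_{g\in\mathcal F}\Big|\frac1n\sum_ig(\omega_i)-\mathbb Eg(\omega)\Big|\le\frac C{\sqrt n}\int_0^1\sqrt{1+\log\mathcal N(\gamma)}\,d\gamma .\tag{5}$$
If the subgraphs of $\mathcal F$ have VC dimension at most $\nu$, where $\nu\ge1$, then for $0<\gamma<1$,
$$\log\mathcal N(\gamma)\le C\nu\log(2/\gamma).\tag{6}$$
Here $C$ denotes an absolute constant. The classes below are pointwise separable because they depend continuously on finitely many parameters.

**Lemma 4.4.** *Let $G$ be a maximum of $N$ affine functions, and let $M$ have $d$ columns. The subgraphs of the functions*
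$$\omega\mapsto\frac{G(\omega+Mz')-G(\omega+Mz)-s}{t},\qquad z,z'\in\mathbb R^d,\ s\in\mathbb R,\ t>0,$$
*have VC dimension at most $Cd\log(2N)$.*

*Proof.* Write $G=\max_i\ell_i$. The displayed function exceeds a threshold $y$ exactly when there is an $i$ such that, for all $j$,
$$\ell_i(\omega+Mz')-\ell_j(\omega+Mz)-s-ty>0 .$$
For $\nu$ pairs $(\omega,y)$, the outcomes are thus determined by $\nu N^2$ affine inequalities in $2d+2$ parameters. Put $k=2d+3$. If $\nu\ge k$, Sauer's lemma for half-spaces allows at most $(3\nu N^2/k)^k$ patterns. Shattering requires $2^{\nu/k}\le3N^2\nu/k$, which implies $\nu\le Ck\log(2N)$. ∎

**Theorem 1** *Assume (A1)–(A3). There is an absolute constant $C$ such that, for every distribution, every $n$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\sup_{e\in\mathbb R^K}d_H\big(\partial c_n(e),\partial c(e)\big)\le\operatorname{Lip}(c_n-c)\le\eta_n,\qquad \eta_n=\kappa\left(C\sqrt{\frac{d\log(2N)}n}+\sqrt{\frac{\log(1/\beta)}{2n}}\right).\tag{7}$$
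*The same event serves for all $f$ and all $b$ satisfying (A1). In addition, $\mathbb E\operatorname{Lip}(c_n-c)\le C\kappa\sqrt{d\log(2N)/n}$.*

*Proof.* Lemmas 4.1 and 4.3 give $\operatorname{Lip}(c_n-c)\le\|h_n-h\|_{\mathcal A}$, and the right side does not involve $f$ or $b$. It is the largest deviation between sample mean and expectation over the functions
$$\omega\mapsto\frac{Q(\omega+Mz+tMP_B^\top v)-Q(\omega+Mz)}t .$$
Each of these takes values in the interval $\{v^\top P_Bg:g\in D\}$, whose length is at most $\kappa$. If $\kappa=0$, there is nothing more to prove. Otherwise subtract the left endpoint and divide by $\kappa$. The resulting functions are $[0,1]$-valued and have the form in Lemma 4.4. Inequalities (5) and (6) then give the bound on the expectation.

Changing one scenario changes $\|h_n-h\|_{\mathcal A}$ by at most $\kappa/n$. McDiarmid's inequality gives the tail bound, and (2) completes the proof. ∎

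Wollega, Ghosh, and Squillante (2016) estimate the price by the $e$-part of $n^{-1}\sum_iM^\top\lambda_i$, where $\lambda_i$ is an optimal dual vector for scenario $i$ at the sampled dispatch. If the $\lambda_i$ come from an optimal dual solution of the full SAA program, this estimate lies in $\partial c_n(e)$ by (1). Theorem 1 then establishes the rate they proposed.

If $\omega$ has a density, the $\lambda_i$ may be arbitrary optimal scenario duals, at an extra error of at most $d\kappa/n$. To see this, note that a non-unique dual requires $a_i^\top(\omega_i+Mz)=0$ for some edge vector $a_i$ of $\Pi$. For $d+1$ scenarios, the vector $(a_i^\top\omega_i)_i$ has a density, so these equations almost surely have no common solution $z$. Hence at most $d$ duals are ambiguous. Each changes the estimate by at most $\kappa/n$, because a basis made of rows of $A$ has $P_Bg=g_e$.

### 4.3 Convergence of Algorithm 1

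**Theorem 2** *Assume (A1)–(A3). On the event in Theorem 1, the following hold for every nonempty compact convex $E$ and every revenue with $L$-Lipschitz gradient.*

1. *For all $e\in E$, $|R_n(e)-R(e)|\le\eta_n$.*
2. *With $\Delta_0=\max_Ep-p(e^0)$, the output $\hat e$ of Algorithm 1 satisfies*
$$R(\hat e)\le\eta_n+\sqrt{8L(\Delta_0+\eta_n\operatorname{diam}E)/I}.$$
3. *If $p(e^*)-p(e)\ge\mu|e-e^*|^2$ on $E$ for some $e^*\in E$ and $\mu>0$, then every maximizer $e_n$ of $p_n$ over $E$ satisfies $|e_n-e^*|\le\eta_n/\mu$ and $p(e^*)-p(e_n)\le\eta_n^2/\mu$.*

*Proof.* The first claim follows directly from (7).

For the second, put $s_i=e^{i+1}-e^i$. Strong convexity of the subproblem gives
$$c_n(e^i)\ge c_n(e^{i+1})-\nabla r(e^i)^\top s_i+L|s_i|^2 .$$
Together with smoothness of $r$, this yields $p_n(e^{i+1})-p_n(e^i)\ge L|s_i|^2/2$. By (7), the total increase is at most $\Delta_0+\eta_n\operatorname{diam}E$. The optimality condition of the subproblem gives $R_n(e^{i+1})\le2L|s_i|$. Choose the shortest step and apply the first claim.

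For the third, $p_n(e_n)\ge p_n(e^*)$ and (7) give $\mu|e_n-e^*|^2\le p(e^*)-p(e_n)\le\eta_n|e_n-e^*|$. ∎

Thus $O\big(\kappa^2(d\log(2N)+\log(1/\beta))/\varepsilon^2\big)$ scenarios suffice for $\varepsilon$-stationarity. This counts scenarios drawn, not linear programs solved.

### 4.4 Multistage Water Values

Reservoir planning extends over several periods. Fix a horizon $\tau$, set $V_{\tau+1}=0$, and for $t=\tau,\dots,1$ define
$$G_t(u)=\min_{A_tx\le b_t}\ f_t^\top x+Q_t(u-T_tx)+V_{t+1}(x),\qquad V_t(s)=\mathbb E\,G_t(\omega_t+S_ts).\tag{8}$$
These are the dynamic programming equations for independent right-hand sides $\omega_t$, with imbalances priced by the recourse functions $Q_t$. When $s$ records storage, $-\partial V_t(s)$ is the set of marginal water values. Define $\hat G_t$ and $\hat V_t$ by replacing every expectation with an average over $n$ i.i.d. draws.

**Theorem 3** *Suppose that every stage of (8) satisfies (A1)–(A3). There is a constant $C_*$, depending only on $\tau$, the matrices $A_t,T_t,S_t$ and the functions $Q_t$, such that for all distributions, all $n$ and all $t$,*
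$$\mathbb E\sup_s d_H\big(\partial\hat V_t(s),\partial V_t(s)\big)\le\mathbb E\operatorname{Lip}(\hat V_t-V_t)\le C_*/\sqrt n .$$

*Proof.* In this proof, constants and direction sets depend only on the data listed in the theorem. The functions $G_t$ and $\hat G_t$ are $\operatorname{Lip}(Q_t)$-Lipschitz, so $V_t$ and $\hat V_t$ are uniformly Lipschitz as well. Call a function $F$ with sampled version $\hat F$ *regular* if, for every $n$:

- (a) $F$ and $\hat F$ belong to $\mathcal C(\mathcal B)$ for a fixed finite set $\mathcal B$;
- (b) $\hat F$ is a maximum of at most $(2n)^C$ affine functions;
- (c) $\mathbb E\operatorname{Lip}(\hat F-F)\le C/\sqrt n$.

The function $V_{\tau+1}$ is regular. We assume that $V_{t+1}$ is regular and treat $G_t$ and $V_t$ in turn.

*Regularity of $G_t$.* The true and sampled objectives in (8), as functions of $(x,u)$, belong to a common class $\mathcal C(\mathcal A)$. We include the constraint normals in $\mathcal A$. The objectives differ by $\hat V_{t+1}-V_{t+1}$, so Lemma 4.3 gives (a) and
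$$\operatorname{Lip}(\hat G_t-G_t)\le\max_B\|P_B\|\,\operatorname{Lip}(\hat V_{t+1}-V_{t+1}).$$
This proves (c). For (b), the sampled objective has polynomially many affine pieces. The dual of its epigraph linear program has $\dim x+1$ equations and polynomially many nonnegative variables, and its feasible set does not depend on $u$. It therefore has polynomially many vertices, and $\hat G_t$ is the maximum of their affine objective values.

*Regularity of $V_t$.* Property (a) passes to averages of translates, as in Lemma 4.1. If $\hat G_t$ has $N'$ pieces, then $\hat V_t$ is affine on each cell of an arrangement of at most $nN'^2$ hyperplanes in a fixed dimension. This gives (b). For (c), write
$$\hat V_t(s)-V_t(s)=\frac1n\sum_i(\hat G_t-G_t)(\omega_{t,i}+S_ts)+\Big[\frac1n\sum_iG_t(\omega_{t,i}+S_ts)-V_t(s)\Big].$$
The first term has Lipschitz constant at most $\|S_t\|\operatorname{Lip}(\hat G_t-G_t)$. The Lipschitz constant of the second is the largest sampling deviation over the uniformly bounded class
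$$\mathcal F=\Big\{\omega\mapsto\frac{G_t(\omega+S_ts')-G_t(\omega+S_ts)}{|s'-s|}:\ s'\ne s\Big\}.$$

The function $G_t$ need not be polyhedral, but its regularity supplies polyhedral approximations. For $\gamma\in(0,1)$, apply (b) and (c) with an auxiliary sample size of order $\gamma^{-2}$. Some realization is a function $G^\gamma$ with at most $(2/\gamma)^{C}$ pieces and $\operatorname{Lip}(G^\gamma-G_t)\le\gamma$.

Each member of $\mathcal F$ is uniformly within $\|S_t\|\gamma$ of the corresponding quotient of $G^\gamma$. After rescaling $\mathcal F$ to $[0,1]$, Lemma 4.4 and (6) give $\log\mathcal N(\gamma)\le C\log^2(2/\gamma)$. The integral in (5) is therefore bounded, which proves (c). Backward induction and (2) finish the proof. ∎

## 5 WORST-CASE INSTANCES

In this section a procedure knows all deterministic data and observes $n$ i.i.d. scenarios. It may be randomized and may use unlimited computation. All lower bounds use Le Cam's two-point argument in the following form.

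**Lemma 5.1.** *Let $\mathbb P_\theta=\frac12\mathbb P'+\frac{1+\theta}4\delta_{\omega^+}+\frac{1-\theta}4\delta_{\omega^-}$, where $\mathbb P'$ is any distribution and $|\theta|\le1/(2\sqrt n)$. If the sets of acceptable answers under $\mathbb P_\theta$ and $\mathbb P_{-\theta}$ are disjoint, then every procedure fails with probability at least $1/4$ under one of them.*

*Proof.* The relative entropy per observation is at most $\frac\theta2\log\frac{1+\theta}{1-\theta}\le2\theta^2$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. The two success probabilities therefore sum to at most $3/2$. ∎

### 5.1 The Condition Number Is Necessary

**Theorem 4** *Fix $(A,W,q,M)$ from any instance satisfying (A1) and (A2), with $\kappa>0$. There are $f$ and $b$ such that, for every sufficiently large $n$, two finitely supported distributions have the following properties.*

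1. *Under both, $c$ is differentiable at $0$. Under one of them, any given estimator of $\nabla c(0)$ errs by at least $\kappa/(8\sqrt n)$ with probability at least $1/4$.*
2. *For a suitable linear revenue and ball $E$, any given procedure returns a plan with $R(\hat e)\ge\kappa/(8\sqrt n)$ with probability at least $1/4$ under one of them.*

*Proof.* Choose a basis $B$ and vertices $\lambda^\pm$ of $\Pi$ such that $\gamma=M^\top(\lambda^+-\lambda^-)$ satisfies $|P_B\gamma|=\kappa$. Suppose that $B$ consists of $k$ edge vectors and the vectors $(A_j,0)$ for $j\in J$. Set $b_j=0$ for $j\in J$ and $b_j=1$ otherwise. Then $X$ is bounded, $0\in X$, and $N_X(0)$ is generated by the $A_j$ with $j\in J$.

Every face of a polytope is exposed. We can therefore choose $\omega^1,\dots,\omega^k$ at which $\partial Q$ equals the respective edges, and $\omega^\pm$ with $\partial Q(\omega^\pm)=\{\lambda^\pm\}$. In Lemma 5.1, let $\mathbb P'$ be uniform on the list $\omega^+,\omega^1,\dots,\omega^k$.

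Under $\mathbb P_\theta$, the set $\partial h(0)$ is a sum of segments with center $\bar g+\theta\gamma/4$, where $\bar g$ does not depend on $\theta$. Put $f=-\bar g_x-\sum_{j\in J}A_j$. Then
$$(f,0)+\partial h(0)+N_X(0)\times\{0\}=(0,\bar g_e)+\theta\gamma/4+\{Bt:\ t\in\mathcal T\}.$$
Here $\mathcal T$ imposes $|t_i|\le1/(4k+4)$ on edge coordinates and $t_j\ge-1$ on the others, so it is a neighborhood of zero.

For small $|\theta|$, exactly one point of this set has zero $x$-part, namely the one with $t=-\theta B_x^{-1}\gamma_x/4$. By (1),
$$\partial c(0)=\{\bar g_e+\theta P_B\gamma/4\}.$$
For $\theta=\pm1/(2\sqrt n)$ the two prices are $\kappa/(4\sqrt n)$ apart. Lemma 5.1 gives the first claim.

Both cost functions are polyhedral and differentiable at zero, so they are affine on a neighborhood of some ball $E$ centered there. Take $r(e)=\bar g_e^\top e$. On $E$, the two profit gradients are opposite vectors of length $\kappa/(8\sqrt n)$. Each cone $N_E(e)$ is a ray or $\{0\}$, so one of these vectors is at distance exactly $\kappa/(8\sqrt n)$ from it. No plan has a smaller residual in both instances, and Lemma 5.1 gives the second claim. ∎

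Theorems 1 and 4 determine the large-sample minimax error, over $f$, $b$ and the distribution, up to a factor $O(\sqrt{d\log(2N)})$. We do not determine how much of this factor is necessary.

### 5.2 Transportation Networks

Rescaling the vectors of $\mathcal A$ does not change $P_B$. If they can be rescaled to form a totally unimodular matrix, then $B_eB_x^{-1}$ has entries in $\{0,\pm1\}$, and $\kappa\le(1+\sqrt{mK})\operatorname{diam}D$. A network second stage alone does not ensure this, because different scenarios can make different cuts of the network binding.

**Theorem 5** *Under (A1)–(A3), the following hold.*

1. *If $[W\ M]$ is totally unimodular and $A$ has entries in $\{0,\pm1\}$, then $\kappa\le(1+\sqrt{mK}\,m^{m/2})\operatorname{diam}D$.*
2. *There are transportation problems of this kind, with $m$ dams, $m+1$ loads, $K=1$ and recourse costs in $\{0,1\}$, for which estimating $c'(0)$ with error below $1/(4m)$ and probability above $3/4$ requires $m^{(1-o(1))m}$ scenarios. For these problems, $m^{m+O(1)}$ scenarios suffice.*
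3. *For all large $n$, there are two such problems with $m=\lceil\log_2n\rceil$, differing only in their distributions, in which $\partial_eh(x,\cdot)$ is $1$-Lipschitz on $[-1,1]$ for all $x\in X$. On one of them, any given estimator of $c'(0)$ errs by at least $n^{-1/4}/(16m)$ with probability at least $1/4$.*

*Proof.* Let $W$ have $k$ rows. An edge of $\Pi$ is orthogonal to $k-1$ independent columns of $W$, so it is parallel to their cofactor vector. The inner product of this vector with a column of $M$ is, up to sign, a minor of $[W\ M]$. Thus every vector of $\mathcal A$ can be rescaled to lie in $\{0,\pm1\}^d$. Cramer's rule and Hadamard's inequality bound each entry of $B_eB_x^{-1}$ by $m^{m/2}$. This proves the first claim.

*The network.* Let $\Gamma$ be an invertible $m\times m$ zero-one matrix, and let $\chi=|(\Gamma^{-1})_{i^*k^*}|$ be the largest absolute entry of its inverse. Dam $i$ supplies $x_i\in[1,3]$, and one further source supplies $2-e$. The connections are as follows:

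- Load $k\in\{1,\dots,m\}$ is connected to each dam $i$ with $\Gamma_{ki}=1$.
- Load $k^*$ is also connected to the further source.
- Load $0$ is connected only to dam $i^*$.

Shipping and spilling are free, and a shortfall at any node costs one per unit. This recourse problem satisfies (A2) and the hypothesis of the first claim. With $u_i$ the $i$th unit vector, set $f=\Gamma^\top\mathbf1/(4m)+u_{i^*}/4$.

*The distributions.* Let $d_k\ge2$ be the supply available to load $k\ge1$ when $x=2\cdot\mathbf1$ and $e=0$. Fix $\sigma\in(0,1]$. Under $\mathbb P'$, a uniformly chosen load $k\ge1$ has demand uniform on $[d_k-\sigma,d_k+\sigma]$, and all other demands vanish. In scenario $\omega^+$ the only demand is $4$ at load $0$. In scenario $\omega^-$ there is no demand.

*The prices.* Put $s=\Gamma(x-2\cdot\mathbf1)-e\,u_{k^*}$. Under $\mathbb P_\theta$, whenever all supplies are positive and $x_{i^*}<4$,
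$$h(x,e)=\frac1{2m}\sum_{k=1}^mg(s_k)+\frac{1+\theta}4(4-x_{i^*}),$$
where $g(t)=\mathbb E(\sigma\xi-t)_+$ and $\xi$ is uniform on $[-1,1]$. For $|t|\le\sigma$ we have $g'(t)=-1/2+t/(2\sigma)$. So when $\|s\|_\infty\le\sigma$,
$$f+\nabla_xh=\frac{\Gamma^\top s}{4m\sigma}-\frac\theta4u_{i^*},\qquad \partial_eh=\frac1{4m}-\frac{s_{k^*}}{4m\sigma}.$$
At $e=0$, the first expression vanishes for $s=m\sigma\theta\,\Gamma^{-\top}u_{i^*}$. This point satisfies $\|s\|_\infty\le\sigma$ and $x\in[1,3]^m$ provided that
$$m|\theta|\chi\le1,\qquad m^2\sigma|\theta|\chi^2\le1.\tag{9}$$
In that case (1) gives $c'(0)=1/(4m)-\theta(\Gamma^{-1})_{i^*k^*}/4$. By Lemma 5.1, whenever (9) holds and $0<|\theta|\le1/(2\sqrt n)$, any estimator errs by at least $|\theta|\chi/4$ with probability at least $1/4$ under one of $\mathbb P_{\pm\theta}$.

*The second claim.* Alon and Vu (1997) proved that the largest possible $\chi$ for an invertible zero-one matrix of order $m$ is $m^{(1/2+o(1))m}$. Take such a matrix and $\theta=\sigma=1/(m\chi)$. The error is then at least $1/(4m)$ for every $n\le m^2\chi^2/4$. Sufficiency follows from Theorem 1 and the first claim, since $\operatorname{diam}D\le\sqrt{m+1}$ and $\log N=O(m^2)$.

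*The third claim.* Take $\sigma=1$, $\theta=1/(2\sqrt n)$ and $l=\lfloor\log_2(n^{1/4}/m)\rfloor$. For large $n$ we have $l\ge0$ and $2l+4\le m$. Let $\Gamma$ be block bidiagonal, with $l+2$ diagonal blocks equal to the $2\times2$ identity and subdiagonal blocks equal to the all-ones matrix $J_2$. Pad it with an identity matrix to order $m$.

The nonzero blocks of the inverse are powers of $-J_2$, so $\chi=2^l$. Conditions (9) hold, and $\theta\chi/4\ge n^{-1/4}/(16m)$. Finally, $\partial_eh(x,\cdot)$ has Lipschitz constant at most $1/(4m)$ on $[-1,1]$. ∎

The exponent $1/4$ in the third claim is attainable with a polynomial constant, by a classical argument. Suppose that each $h(x,\cdot)$ has an $L$-Lipschitz gradient within unit distance of $e$, and put $\delta=\operatorname{Lip}(h_n-h)$. Evaluating the sampled objective at the true optimal dispatch gives, for $\pi\in\partial c_n(e)$, $|v|=1$ and $0<t\le1$,
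$$t\,\pi^\top v\le c_n(e+tv)-c_n(e)\le t\,\nabla c(e)^\top v+Lt^2/2+\delta(\operatorname{diam}X+t).$$
Lemma 4.4, (5) and (6) give $\mathbb E\delta\le C\operatorname{diam}D\sqrt{d\log(2N)/n}$. Taking $t=n^{-1/4}$ bounds the expected price error by a polynomial multiple of $n^{-1/4}$. Thus, for smooth costs, $1/4$ is the best exponent available with a polynomial constant, while $1/2$ is the correct exponent for each fixed network with $\kappa>0$.

### 5.3 The Dual Set Must Be Polyhedral

Conic recourse problems, such as convex relaxations of AC power flow, lead to $Q(u)=\max_{\lambda\in\Pi}\lambda^\top u$ with a curved dual set $\Pi$. The next result shows that polytopes are the only compact convex dual sets for which the square-root law holds under every coupling $M$.

**Theorem 6** *Let $Q$ be the support function of a nonempty compact convex set $\Pi$ that is not a polytope. There is a matrix $M$, with $m=K=1$ and $X=[-1,1]$, with the following property. For every $C>0$ there are $n$, $f$ and two finitely supported distributions such that any estimator of $\partial c(0)$ has Hausdorff error above $C/\sqrt n$ with probability at least $1/4$ under one of them.*

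*Proof.* A compact convex set whose two-dimensional projections are all polygons is a polytope (Klee 1959). We can therefore choose $M$ so that $D=M^\top\Pi\subset\mathbb R^2$ has infinitely many extreme points.

Take distinct extreme points $g^j\to g^\infty$ such that the directions of $g^j-g^\infty$ converge. Compose $M$ with a rotation that makes the limiting direction the $e$-axis. An extreme point is an endpoint of its vertical section of $D$. Passing to a subsequence, we may assume that the $g^j$ have distinct $x$-coordinates and are all upper endpoints or all lower endpoints. Choosing first $j$ and then $k$ large gives points $g=g^j$ and $g'=g^k$ that are arbitrarily close, with $|g_e-g_e'|/|g_x-g_x'|$ arbitrarily large.

The function $Q$ is differentiable almost everywhere, and $D$ does not lie in a vertical line. So there are points of differentiability $\omega^\pm$ for which $\gamma=M^\top(\nabla Q(\omega^+)-\nabla Q(\omega^-))$ has $\gamma_x\ne0$. Take $\mathbb P'=\delta_0$ in Lemma 5.1. Then
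$$\partial h(0)=D/2+\bar g+\theta\gamma/4$$
for a fixed vector $\bar g$.

Set $\theta=(g_x'-g_x)/\gamma_x$ and $f=-\bar g_x-(g_x+g_x')/4$. By (1), the price intervals under $\mathbb P_\theta$ and $\mathbb P_{-\theta}$ come from the vertical sections of $D$ through $g$ and $g'$, respectively. Their Hausdorff distance is at least
$$|g_e-g_e'|/2-|\theta\gamma_e|/2,$$
which can be made an arbitrarily large multiple of $|\theta|$ while $\theta\to0$. With $n=\lfloor1/(4\theta^2)\rfloor$ we have $1/(4\sqrt n)\le|\theta|\le1/(2\sqrt n)$, and Lemma 5.1 completes the proof. ∎
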